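# On the Price of Weak Position Unanimity for Index-Based Measures of Divisiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposal may be called divisive if settling it would greatly reduce the disagreement in a population, as measured by some index. Endriss showed that every neutral index sometimes selects a proposal that everyone ranks in the same position, even though the population is not unanimous. His axiom of Weak Position Unanimity tolerates this only when all proposals are tied. We study how much this relaxation permits. Using the greatest-deviation statistic of Gideon and Hollister, we construct a selection function that satisfies eight of Endriss's ten axioms, the maximum possible. We then prove a converse for neutral indices that are monotone in pairwise disagreements. On profiles with two camps, Weak Position Unanimity forces such an index to evaluate proposals through the greatest deviation alone. It must therefore tie all proposals on at least a $1/3-o(1)$ fraction of two-agent profiles as the number of proposals grows. Our function attains this bound.

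## 1 Introduction

A deliberation platform that has collected rankings of policy proposals can use them to find out where its users disagree. There are many indices of the overall disagreement in a profile of rankings, and Endriss (2025) suggests a way of using any of them to single out individual proposals. We imagine that a proposal has been settled, by moving it to the top of every ranking, and evaluate the index. The proposals that leave the least disagreement behind are declared most divisive.

Endriss also identifies an obstacle. *Position Unanimity* asks that a proposal ranked in the same position by everyone not be selected, unless the whole profile is unanimous. No neutral index meets this requirement. *Weak Position Unanimity* allows such a proposal to be selected whenever all proposals are. Endriss notes that the constant index satisfies the weaker axiom, but finds no useful example.

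One further example is easy to give: count the distinct rankings in the profile. But this index ties all proposals unless two agents differ only in the placement of a single proposal. We ask whether an informative index can satisfy Weak Position Unanimity, and how informative it can be.

**Related work.** Preference-based measures of divisiveness were introduced by Navarrete et al. (2024). Colley et al. (2023) observe that the Borda-based measure vanishes on proposals whose position is unanimous. Ouaguenouni et al. (2026) study the information needed to compute such measures. None of these papers concerns the index-based approach, for which the closest work we know of is that of Endriss (2025). We follow the December 2025 version of his paper. A later version includes errata, but our proofs do not depend on the results of either version.

Indices of diversity and polarisation are studied by Hashemi and Endriss (2014), Can et al. (2015), and Faliszewski et al. (2023), often on the basis of the Kendall tau distance. The statistic we use comes instead from robust statistics, where Gideon and Hollister (1987) built a rank correlation coefficient from it. Our probabilistic analysis uses the classical encoding of permutations by weighted Motzkin paths (Foata and Zeilberger, 1990; see also Guay-Paquet and Petersen, 2014).

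**Contribution.** We prove four main results, for $m\geq3$ proposals.

1. The greatest deviation induces a polynomial-time selection function that satisfies eight of Endriss's ten axioms, including Weak Position Unanimity. No function satisfies nine (Theorem 2).
2. Every neutral index that satisfies Weak Position Unanimity ties all proposals on an explicit family of profiles (Theorem 5). This strengthens Endriss's impossibility theorem.
3. If the index is also monotone, then on every two-camp profile it either agrees with our function or ties all proposals (Theorem 6). This yields a full characterisation for sums of neutral, monotone distances (Corollary 8).
4. Among neutral, monotone indices that satisfy Weak Position Unanimity, the smallest possible fraction of completely tied two-agent profiles tends to $1/3$ as $m\to\infty$ (Theorem 9).

**Paper overview.** Section 2 recalls the model and Section 3 contains the construction. Section 4 shows what Weak Position Unanimity forces on an index, and Section 5 counts the resulting ties.

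## 2 The Model

Apart from monotonicity, the definitions and axioms in this section are those of Endriss (2025).

**Notation and terminology.** Let $X$ be a set of $m\geq3$ proposals. A *profile* $R$ assigns a strict ranking $R_i$ of $X$ to each agent $i$ in a finite nonempty electorate $N$. A proposal is *fixed* in $R$ if it has the same position in every ranking. We write $R-x$ for the result of deleting $x$ from every ranking, and $R^{\hat x}$ for the result of moving $x$ to the top of every ranking. The set of the first $p$ proposals in a ranking $P$ is $\mathrm{top}_p(P)$.

**Selecting by means of an index.** A *divisiveness selection function* (DSF) maps each profile to a nonempty subset of $X$. An *index* $\delta$ maps each profile to a real number, and it is *neutral* if it is invariant under renaming proposals. It induces the DSF
$$\Delta_\delta(R)=\operatorname*{argmin}_{x\in X}\ \delta(R^{\hat x}).$$

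**Axioms.** Our central requirement is the following.

**Axiom 1.** A DSF $\Delta$ satisfies **Weak Position Unanimity** (WPU) if $\Delta(R)=X$ whenever $\Delta(R)$ contains a proposal that is fixed in $R$.

We say that $\delta$ satisfies WPU if $\Delta_\delta$ does. Endriss's other nine axioms are these.

- *Anonymity:* renaming agents does not change the outcome.
- *Neutrality:* renaming proposals renames the outcome accordingly.
- *Uniformity:* the outcome is $X$ on perfectly uniform profiles, in which all $m!$ rankings occur equally often.
- *Profile Unanimity:* the outcome is $X$ on unanimous profiles.
- *Position Unanimity:* no fixed proposal is selected in a non-unanimous profile.
- *Uniform Reinforcement:* adding a perfectly uniform profile does not change the outcome.
- *Clone Consistency:* call two proposals clones if they are adjacent in every ranking. If $x$ and $y$ are selected and are not clones, then every clone of $x$ is selected.
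- *Inversion Invariance:* reversing all rankings does not change the outcome.
- *Pareto Efficiency:* no Pareto-dominated proposal is selected.

**Monotone indices.** Given a partition of the electorate into nonempty camps $N_1$ and $N_2$, let $(P,Q)$ be the *two-camp profile* in which the members of $N_1$ report $P$ and those of $N_2$ report $Q$. A *dividing swap* exchanges two adjacent proposals in one of the two rankings, where $P$ and $Q$ previously agreed on the order of these proposals. It creates one new pairwise disagreement and preserves all existing ones.

**Definition 1.** An index is **monotone** if a dividing swap never lowers its value on a two-camp profile.

This condition says nothing about profiles with three or more distinct rankings. It holds for the average Kendall tau distance, for the diversity and polarisation indices of Faliszewski et al. (2023), and for the number of distinct rankings.

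## 3 The Greatest-Deviation Function

In this section we construct our DSF. For rankings $P$ and $Q$ of the same $k$ proposals, define
$$h_p=|\mathrm{top}_p(P)\setminus\mathrm{top}_p(Q)|\quad(0\le p\le k),\qquad \mathrm{gd}(P,Q)=\max_p h_p .$$
The number $\mathrm{gd}(P,Q)$ is the *greatest deviation* of Gideon and Hollister (1987). It is the largest number of replacements needed to turn one agent's shortlist into the other's shortlist of the same length. We call $p$ a *deepest cut* if $h_p=\mathrm{gd}(P,Q)$.

**Definition 2.** The **greatest-deviation DSF** $\Delta_{\mathrm{gd}}$ is the DSF induced by $\delta_{\mathrm{gd}}(R)=\sum_{i<j}\mathrm{gd}(R_i,R_j)$.

A *clash of size $c$* is a pair $(S,T)$ of disjoint sets of $c$ proposals each, such that $P$ ranks all of $S$ above all of $T$ and $Q$ ranks all of $T$ above all of $S$. A proposal is *critical* for $(P,Q)$ if deleting it lowers the greatest deviation.

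**Lemma 1.** *For any two rankings $P$ and $Q$:*

*(a) $\mathrm{gd}(P,Q)$ is the largest size of a clash.*

*(b) Deleting a proposal lowers $\mathrm{gd}$ by $0$ or $1$, and a dividing swap never lowers it.*

*(c) A fixed proposal is never critical.*

*(d) If $(S,T)$ is a largest clash and some proposal lies between $S$ and $T$ in both rankings, then no proposal is critical.*

*Proof.* (a) For each $p$, the sets $\mathrm{top}_p(P)\setminus\mathrm{top}_p(Q)$ and $\mathrm{top}_p(Q)\setminus\mathrm{top}_p(P)$ form a clash of size $h_p$. We call it the *clash at $p$*.

Conversely, let $(S,T)$ be a clash of size $c\geq1$. Let $p$ be the last position occupied by $S$ in $P$, and $q$ the last position occupied by $T$ in $Q$. By symmetry, assume $p\le q$. Then $S\subseteq\mathrm{top}_p(P)\setminus\mathrm{top}_p(Q)$, so $h_p\ge c$.

(b) This is immediate from (a).

(c) If $x$ is fixed at position $p$, then $h_{p-1}=h_p$. Deleting $x$ merely removes one of these two equal entries from the sequence $(h_0,\dots,h_k)$.

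(d) The proposal in between can replace any deleted member of $S$ or $T$. ∎

In particular, $\delta_{\mathrm{gd}}$ is neutral and monotone. Let $\mathrm{crit}_R(x)$ be the number of pairs of agents for which $x$ is critical. Parts (b) and (c) give $\delta_{\mathrm{gd}}(R^{\hat x})=\delta_{\mathrm{gd}}(R)-\mathrm{crit}_R(x)$, and thus
$$\Delta_{\mathrm{gd}}(R)=\operatorname*{argmax}_{x\in X}\ \mathrm{crit}_R(x).$$

**Example 1.** In the profile $(abcdef,\ cdeabf)$, the largest clashes oppose $\{a,b\}$ to two of $c,d,e$. So $\Delta_{\mathrm{gd}}$ returns $\{a,b\}$. Counting distinct rankings would tie all six proposals. △

**Theorem 2.** *The DSF $\Delta_{\mathrm{gd}}$ satisfies all of the ten axioms other than Position Unanimity and Pareto Efficiency. For $n$ agents it can be computed in time $O(n^2m^2)$. No DSF satisfies nine of the axioms.*

*Proof.* Anonymity, Neutrality, and Uniformity hold by symmetry. Inversion Invariance follows from Lemma 1(a). A fixed proposal has $\mathrm{crit}_R(x)=0$, so it is selected only if all proposals have score $0$. This gives WPU and Profile Unanimity. If $x$ and $x'$ are clones, then $R-x$ and $R-x'$ coincide up to renaming, so both or neither are selected. This gives Clone Consistency.

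For Uniform Reinforcement, add a perfectly uniform profile to $R$. Pairs of new agents contribute equally to all proposals. For an old agent with ranking $P$, the number of rankings $Q$ such that $x$ is critical for $(P,Q)$ is
$$\sum_Q\mathrm{gd}(P,Q)-m\sum_{Q'}\mathrm{gd}(P-x,Q'),$$
where $Q'$ ranges over the rankings of $X\setminus\{x\}$. Both sums depend only on $m$. So all scores increase by the same amount.

The running time follows because one value of $\mathrm{gd}$ can be computed in time $O(m)$.

Finally, on unanimous profiles Pareto Efficiency conflicts both with Profile Unanimity and with Inversion Invariance. A DSF satisfying nine axioms would thus satisfy all but Pareto Efficiency. Endriss's argument excludes this. Take the two-agent profile $(abc\cdots,\ cba\cdots)$ with identical tails. Position Unanimity, Anonymity, and Neutrality force the outcome $\{a,c\}$, which violates Clone Consistency. ∎

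The DSF that always returns $X$ satisfies the same eight axioms, so it matters that $\Delta_{\mathrm{gd}}$ is decisive. We show this here for large electorates and return to small ones in Section 5.

**Proposition 3.** *If the number of agents reporting each ranking is drawn independently and uniformly from $\{1,\dots,M\}$, then $\Delta_{\mathrm{gd}}$ returns a single proposal with probability at least $1-m(m-1)/M$.*

*Proof.* For $x\ne y$, the difference $\mathrm{crit}_R(x)-\mathrm{crit}_R(y)$ is a quadratic polynomial in these numbers. It is not the zero polynomial: if two rankings differ only by an adjacent swap of $x$ with a third proposal, then $x$ is critical for them and $y$ is not. By the Schwartz–Zippel lemma, the polynomial vanishes with probability at most $2/M$. Now sum over all pairs $\{x,y\}$. ∎

## 4 Impossibility and Characterisation Results

We now turn to arbitrary neutral indices $\delta$ that satisfy WPU.

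A *reduced profile* is a profile $W$ over $m-1$ proposals. Let $f(W)$ be the value of $\delta$ after a new proposal has been added at the top of every ranking. By neutrality the names of the proposals are irrelevant, and $\delta(R^{\hat x})=f(R-x)$. So WPU says:

> $(*)$ If $x$ is fixed in $R$ and $f(R-x)\le f(R-y)$ for all $y$, then all the values $f(R-y)$ are equal.

We shall use $(*)$ to pass from one minimiser of $f$ to another.

**Forced ties.** Given a reduced profile $W$, a number $0\le p\le m-1$, and a linear order $\lhd$ on the proposals, define $W[p,\lhd]$ as follows. Each agent sorts her first $p$ proposals in increasing $\lhd$-order and her remaining proposals in decreasing $\lhd$-order. Let $\mathcal F(W,p)$ be the set of reduced profiles, on the same agents and proposals, in which every agent has the same top-$p$ set as in $W$.

**Lemma 4.** *Let $\delta$ be neutral and satisfy WPU.*

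*(a) If $R$ arises from a member of $\mathcal F(W,p)$ by inserting a new proposal $x$ at position $p+1$ of every ranking, then every $R-y$ belongs to $\mathcal F(W,p)$, up to renaming.*

*(b) For every $\lhd$, the profile $W[p,\lhd]$ minimises $f$ on $\mathcal F(W,p)$.*

*Proof.* (a) This is clear for $y=x$. Otherwise, insert $x$, delete $y$, and rename $x$ to $y$. The net effect is that each agent with $y$ among her first $p$ proposals moves it to position $p$, and each other agent moves it to position $p+1$. No top-$p$ set changes.

(b) By (a) and $(*)$, the operation just described maps minimisers of $f$ on the finite set $\mathcal F(W,p)$ to minimisers. Start from any minimiser and apply the operation to each proposal in turn, in increasing $\lhd$-order. As with the move-to-front rule for lists, this erases the original order on both sides of the cut. The result is $W[p,\lhd]$. ∎

Call a profile $R$ *nested* if it has a fixed proposal $x$, at position $p+1$ say, such that $R-x=(R-x)[p,\lhd]$ for some $\lhd$. A nested profile may contain many distinct rankings.

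**Theorem 5.** *If $\delta$ is neutral and satisfies WPU, then $\Delta_\delta(R)=X$ for every nested profile $R$.*

*Proof.* Lemma 4, applied to $W=R-x$, gives $f(R-x)\le f(R-y)$ for all $y$. Now apply $(*)$. ∎

**Example 2.** Suppose two camps report
$$a\succ z_1\succ\dots\succ z_{m-2}\succ b\qquad\text{and}\qquad b\succ z_1\succ\dots\succ z_{m-2}\succ a .$$
This profile is nested, with $x=z_{m-2}$ and $a\lhd b\lhd z_1\lhd\dots\lhd z_{m-3}$. So any neutral index that gives the intuitive answer $\{a,b\}$ here violates WPU somewhere. △

For neutral indices, Position Unanimity implies WPU, because all proposals are tied on unanimous profiles. Example 2 therefore implies Endriss's impossibility theorem.

**Two camps.** For monotone indices we can say much more.

**Theorem 6.** *Let $\delta$ be neutral and monotone and satisfy WPU. For any two camps $N_1,N_2$ there is a nondecreasing function $g$ such that, for all profiles $R=(P,Q)$ with these camps and all $x\in X$,*
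$$\delta(R^{\hat x})=g\big(\mathrm{gd}(P-x,Q-x)\big).$$
*Consequently, on every two-camp profile $R$, either $\Delta_\delta(R)=\Delta_{\mathrm{gd}}(R)$ or $\Delta_\delta(R)=X$.*

We need one combinatorial fact. A *reversal* is a pair of mutually reversed rankings. A reversal on $\ell$ proposals has greatest deviation $\lfloor\ell/2\rfloor$, and it has a fixed proposal exactly when $\ell$ is odd.

**Lemma 7.** *If $(P,Q)$ has no fixed proposal and is not a reversal, then some dividing swap leaves $\mathrm{gd}(P,Q)$ unchanged.*

*Proof.* Let $c=\mathrm{gd}(P,Q)$. As $(P,Q)$ is not a reversal, a dividing swap exists. Choose one at positions $p$ and $p+1$, with $p$ minimal over both rankings. By symmetry, assume it is in $P$. It changes only $h_p$, and by at most $1$.

Suppose it raises the greatest deviation. Then $h_p=c$, and the proposal at position $p$ of $P$ lies in $\mathrm{top}_p(Q)$. Hence $I=\mathrm{top}_p(P)\cap\mathrm{top}_p(Q)$ has size $p-c\ge1$.

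By the minimality of $p$, the rankings $P$ and $Q$ order $\mathrm{top}_p(P)$ in opposite ways. As $Q$ places $I$ above the rest of $\mathrm{top}_p(P)$, the set $I$ occupies positions $c+1,\dots,p$ of $P$. By the symmetric argument it occupies the same positions of $Q$, and it does so in the opposite order.

If $|I|=1$, we have found a fixed proposal. If $|I|\geq2$, then $\mathrm{top}_{c+1}(P)$ and $\mathrm{top}_{c+1}(Q)$ are disjoint, so $h_{c+1}=c+1$. Both are contradictions. So the swap does not raise the greatest deviation, and by Lemma 1(b) it does not lower it. ∎

*Proof of Theorem 6.* Fix the camps. For $0\le c\le(m-1)/2$, let $\mathcal G_c$ be the set of reduced two-camp profiles with greatest deviation $c$. Let $g(c)$ be the minimum of $f$ on $\mathcal G_c$, and call $W\in\mathcal G_c$ *minimal* if $f(W)=g(c)$. We show that all members of $\mathcal G_c$ are minimal. For $c=0$ this follows from neutrality, so let $c\geq1$.

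The *core* of $W$ is what remains after deleting all its fixed proposals. Inserting or deleting a fixed proposal does not affect whether any other proposal is fixed. So the core has no fixed proposal, and by Lemma 1(c) it has greatest deviation $c$.

*Step 1: Whether $W$ is minimal depends only on its core.* Let $W$ be minimal and let $y$ be fixed in $W$. We show that $y$ can be moved to any other common position without losing minimality.

Let $(S,T)$ be the clash at a deepest cut $p$. As $y$ is fixed, $y\notin S\cup T$. Obtain $R$ by inserting a new proposal $x$ at position $p+1$ of both rankings. Then $x$ lies between $S$ and $T$ in both. By Lemma 1(c,d), deleting any one proposal from $R$ yields a member of $\mathcal G_c$. Since $R-x=W$ is minimal, $(*)$ shows that $R-y$ is minimal.

Now obtain $R'$ by reinserting $y$ into $R-y$ at an arbitrary common position. The proposal $x$ is still fixed and still lies between $S$ and $T$, so again every deletion yields a member of $\mathcal G_c$. Since $y$ is fixed in $R'$ and $R'-y$ is minimal, $(*)$ shows that $R'-x$ is minimal. This is $W$ with $y$ moved to a common position of our choice.

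These moves are reversible, and they let us move all fixed proposals to the top. This proves Step 1.

*Step 2: Every member of $\mathcal G_c$ whose core is a reversal is minimal.* Take a minimal $W$ and the clash $(S,T)$ at a deepest cut $p$. Choose $\lhd$ so that the members of $S\cup T$ come last.

In $W[p,\lhd]$, the two rankings differ only on a block of $2c$ consecutive positions. There the first camp lists $S$ increasingly and then $T$ decreasingly, while the second lists $T$ increasingly and then $S$ decreasingly. So the core is a reversal on $2c$ proposals, and $W[p,\lhd]\in\mathcal G_c$. By Lemma 4(b) we have $f(W[p,\lhd])\le f(W)$, so this profile is minimal.

Any reversal that is the core of a member of $\mathcal G_c$ has exactly $2c$ proposals. So Step 1 completes Step 2.

*Step 3: Every member of $\mathcal G_c$ is minimal.* Suppose not. Choose a non-minimal $W$ whose core has as few proposals as possible and, subject to this, as many pairwise disagreements as possible. By Step 1 we may assume that all fixed proposals are at the top. By Step 2 the core is not a reversal.

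Lemma 7 provides a dividing swap inside the core that leads to some $W'\in\mathcal G_c$. By monotonicity, $f(W')\ge f(W)>g(c)$. But the core of $W'$ is either smaller than that of $W$, or of the same size with one more disagreement. This contradicts the choice of $W$.

*Step 4: The function $g$ is nondecreasing.* For $1\le c\le(m-1)/2$, let $R$ consist of $m-2c\ge1$ fixed proposals followed by a reversal on $2c$ proposals. Then $f(R-y)$ is $g(c)$ for fixed $y$ and $g(c-1)$ for all other $y$. So $g(c)<g(c-1)$ would contradict $(*)$.

For the final claim, let $R$ be a two-camp profile with greatest deviation $c$. Then $f(R-y)$ is $g(c-1)$ for critical $y$ and $g(c)$ for non-critical $y$. If both kinds of proposal occur and $g(c-1)<g(c)$, then $\Delta_\delta(R)$ is the set of critical proposals, which is $\Delta_{\mathrm{gd}}(R)$. In all other cases $\Delta_\delta(R)=X$. ∎

**Distance-based indices.** For indices built from pairwise distances, we obtain a characterisation that covers all profiles. Only pairs of rankings with a common top proposal appear in it, because $\Delta_\delta$ never evaluates any others.

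**Corollary 8.** *Let $d$ be a symmetric real function on pairs of rankings that is invariant under renaming proposals and is never lowered by a dividing swap. Then $\delta(R)=\sum_{i<j}d(R_i,R_j)$ satisfies WPU if and only if there is a nondecreasing $g$ such that $d(P,Q)=g(\mathrm{gd}(P,Q))$ whenever $P$ and $Q$ have the same top proposal.*

*Proof.* Necessity is Theorem 6 for two agents. For sufficiency, let $x$ be fixed in $R$. By Lemma 1(b,c), each summand of $\delta(R^{\hat x})$ is at least the corresponding summand of $\delta(R^{\hat y})$, for every $y$. So if $x$ is selected, then all proposals are. ∎

Monotonicity cannot be dropped from Theorem 6 or Corollary 8.

**Example 3.** Call a proposal *close* if its positions in $P$ and $Q$ differ by at most $1$. Let $d(P,Q)=0$ if at least two proposals are close and $d(P,Q)=1$ otherwise. Let $\delta$ be the sum of $d$ over all pairs of agents.

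If $x$ is fixed in $R$ and $y\neq x$, then $x$ and $y$ are both close for every pair of rankings in $R^{\hat y}$. Thus $\delta(R^{\hat y})=0$ for all $y\ne x$, and WPU holds. Yet on $(abxcd,\ cdxab)$ this index selects $\{a,b,c,d\}$, whereas $\Delta_{\mathrm{gd}}$ returns $X$. △

## 5 The Frequency of Ties

By Theorem 6, the complete ties that $\Delta_{\mathrm{gd}}$ produces on two-camp profiles are unavoidable for neutral, monotone indices that satisfy WPU. In this section we count them. All rankings are drawn independently and uniformly at random, and limits are taken as $m\to\infty$.

**Theorem 9.** *(a) For two agents, every neutral, monotone index $\delta$ that satisfies WPU has*
$$\Pr[\Delta_\delta(R)=X]\ \ge\ \Pr[\Delta_{\mathrm{gd}}(R)=X]\ =\ \tfrac13+o(1).$$
*(b) For any fixed number $n\ge2$ of agents, $\Pr[\Delta_{\mathrm{gd}}(R)=X]\le 3^{1-n}+o(1)$.*

For comparison, the Kendall tau index ties all proposals for two agents with probability at most $1/(m-1)$. Indeed, the first and last proposals of $P$ take part in equally many disagreements only if their positions in $Q$ sum to $m+1$.

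**The path of a pair.** Let $a_p$ and $b_p$ be the proposals at position $p$ of $P$ and $Q$. Call $a_p$ *old* if it lies in $\mathrm{top}_{p-1}(Q)$, call $b_p$ *old* if it lies in $\mathrm{top}_{p-1}(P)$, and call them *new* otherwise.

Condition on the first $p$ positions of both rankings, and write $h=h_p$ and $r=m-p$. Step $p+1$ then has one of five types.

| Type | Description | Change in $h$ | Probability | Weight |
|---|---|---|---|---|
| $\mathsf U$ | both new, distinct | $+1$ | $(r-h)(r-h-1)/r^2$ | $1$ |
| $\mathsf D$ | both old | $-1$ | $h^2/r^2$ | $h^2$ |
| $\mathsf A$ | $a_{p+1}$ new, $b_{p+1}$ old | $0$ | $h(r-h)/r^2$ | $h$ |
| $\mathsf B$ | $a_{p+1}$ old, $b_{p+1}$ new | $0$ | $h(r-h)/r^2$ | $h$ |
| $\mathsf F$ | $a_{p+1}=b_{p+1}$ | $0$ | $(r-h)/r^2$ | $1$ |

So $(p,h_p)$ is a Markov chain. The number $r-h$ of proposals not yet seen falls from $m$ to $0$, so along any complete path the factors $r-h$ and $r-h-1$ multiply to $m!$. Hence a sequence of $m$ step types that starts and ends at height $0$, and never goes below it, has probability
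$$\frac{1}{m!}\cdot(\text{the product of its weights}).\tag{1}$$
This is the classical Motzkin path formula mentioned in the introduction.

Write $c=\mathrm{gd}(P,Q)$, and let $p_1<\dots<p_V$ be the deepest cuts. The variable $h_p$ is hypergeometric with mean $m/4-(p-m/2)^2/m$. By Hoeffding's (1963) inequality for sampling without replacement, it deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/m}$. Taking $t=m^{2/3}$ and a union bound over $p$, we find that, with probability $1-o(1)$,
$$c=m/4+O(m^{2/3})\qquad\text{and}\qquad p_j=m/2+O(m^{5/6})\ \text{ for all } j.\tag{2}$$

The *summit word* lists the types of the steps $p_1+1,\dots,p_{V-1}+1$. It is a word of length $V-1$ over $\{\mathsf A,\mathsf B,\mathsf D,\mathsf F\}$, and it records every level step taken at height $c$.

**Lemma 10.** *Suppose that (2) holds, that $m$ is large, and that the summit word contains no $\mathsf F$. Then there is no critical proposal if and only if the summit word contains both $\mathsf A$ and $\mathsf B$.*

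*Proof.* Suppose step $p+1$ has type $\mathsf A$ and is taken at height $c$. Put
$$S=\mathrm{top}_{p+1}(P)\setminus\mathrm{top}_p(Q),\qquad T=\mathrm{top}_p(Q)\setminus\mathrm{top}_{p+1}(P).$$
Then $|S|=c+1$ and $|T|=c$. Moreover, $P$ ranks $S$ above $T$ and $Q$ ranks $T$ above $S$. So a critical proposal must lie in $T$, and it therefore has an earlier position in $Q$ than in $P$. A step of type $\mathsf B$ at height $c$ forces the opposite. If both types occur, nothing is critical.

For the converse, suppose by symmetry that $\mathsf A$ does not occur. By (2) we have $c>p_V-p_1$. So some proposal $y$ has a position $s\le p_1$ in $P$ and a position $t>p_V$ in $Q$. Let $h'_p$ denote the heights after deleting $y$.

For $p<s$ we have $h'_p=h_p<c$, and for $p\ge t$ we have $h'_p=h_{p+1}<c$. For $s\le p<t$,
$$h'_p=|\mathrm{top}_p(Q)\setminus\mathrm{top}_{p+1}(P)|,$$
which equals $h_p-1$ if $a_{p+1}$ is old and $h_p$ otherwise. If $h_p=c$, then step $p+1$ has type $\mathsf B$ or $\mathsf D$, so $a_{p+1}$ is old. Thus $h'_p<c$ for all $p$, and $y$ is critical. ∎

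**Lemma 11.** *For every word $\omega$ over $\{\mathsf A,\mathsf B,\mathsf D\}$, the probability that the summit word equals $\omega$ tends to $4^{-|\omega|-1}$.*

*Proof.* Let $\pi_m(\omega)$ be the probability that the summit word begins with $\omega$. We first bound these numbers from below and then show that the bounds are tight.

*Step 1: A monotonicity property.* Call a state $(p,h)$ *central* if $|p-m/2|$ and $|h-m/4|$ are at most $m^{0.9}$. Let $\sigma(p,h)$ be the probability that the chain started at $(p,h)$ never exceeds $h$. We claim that $\sigma(p,h)\le\sigma(p+1,h)$ whenever $h\le p<m-h$.

Condition on the first $p$ positions, with $h_p=h$, and delete the proposals in $\mathrm{top}_p(P)\cap\mathrm{top}_p(Q)$. Let $(S,T)$ be the clash at $p$ and let $Y$ be the set of the $m-p-h$ unseen proposals. The first ranking now consists of $S$ followed by a uniformly random ranking of $T\cup Y$. The second consists of $T$ followed by an independent, uniformly random ranking of $S\cup Y$.

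This pair has heights $0,1,\dots,h,h_{p+1},\dots,h_m$. So $\sigma(p,h)$ is the probability that its greatest deviation is at most $h$. Deleting one designated member of $Y$ produces the corresponding random pair for $(p+1,h)$, and it cannot raise the greatest deviation. This proves the claim.

*Step 2: Lower bounds.* Let $e(p,h)$ be the probability that the chain first reaches height $h$ at time $p$. Then $\Pr[p_1=p,\ c=h]=e(p,h)\,\sigma(p,h)$. By (2), these products sum to $1-o(1)$ over the central states.

For fixed $L$, the next $L$ steps from a central state converge in distribution to independent steps, each uniform on $\{\mathsf U,\mathsf D,\mathsf A,\mathsf B\}$. The convergence is uniform over central states. Say that a walk *spells* $\omega$ if it begins by performing the letters of $\omega$ in order, where $\mathsf D$ means stepping down and continuing until the first return to the starting height.

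The limiting walk is recurrent, so it spells $\omega$ with probability $4^{-|\omega|}$. Given $\varepsilon>0$, choose $L$ such that it does so within $L$ steps with probability at least $4^{-|\omega|}-\varepsilon$.

Suppose our chain first reaches $h$ at time $p$, with $(p,h)$ central, and finishes spelling $\omega$ at a time $q\le p+L$. By Step 1, for large $m$ it then stays at or below $h$ with probability $\sigma(q,h)\ge\sigma(p,h)$. In that case $p_1=p$, $c=h$, and the summit word begins with $\omega$. Summing over central states and letting $\varepsilon\to0$ gives
$$\liminf_{m\to\infty}\pi_m(\omega)\ge4^{-|\omega|}\qquad\text{for all }\omega\in\{\mathsf A,\mathsf B,\mathsf D\}^*.\tag{3}$$

*Step 3: Tightness.* Take a path of length $m$ and insert the steps $\mathsf{UD}$ at one of its $V$ deepest cuts. This multiplies its weight by $(c+1)^2$. Every path of length $m+2$ with a unique deepest cut arises in this way exactly once. With subscripts indicating the number of proposals, (1) gives
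$$\Pr\nolimits_{m+2}[V=1]=\frac{\mathbb E_m\big[(c+1)^2\,V\big]}{(m+1)(m+2)}.$$

By (3) for the three one-letter words, the left-hand side is at most $1/4+o(1)$. By (2), for every fixed $M$, the right-hand side is at least $\mathbb E_m[\min(V,M)]/16-o(1)$. Summing over words on all four letters, we obtain
$$\sum_{|\omega|<M}\pi_m(\omega)=\mathbb E_m[\min(V,M)]\le4+o(1).$$

The lower bounds (3) for these words already add up to $4-4(3/4)^M$. Since $M$ is arbitrary, $\pi_m(\omega)$ tends to $4^{-|\omega|}$ for words without $\mathsf F$ and to $0$ for words with $\mathsf F$. Subtracting the four one-letter extensions from $\pi_m(\omega)$ gives the limit $4^{-|\omega|}-3\cdot4^{-|\omega|-1}=4^{-|\omega|-1}$. ∎

*Proof of Theorem 9.* (a) The inequality follows from Theorem 6.

The limits in Lemma 11 sum to $1$, so the distribution of the summit word converges in total variation. In the limit, the word avoids $\mathsf A$ with probability $\sum_{j\ge0}2^j4^{-j-1}=1/2$, and likewise for $\mathsf B$. It avoids both with probability $\sum_{j\ge0}4^{-j-1}=1/3$. By Lemma 10, the probability that no proposal is critical thus tends to
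$$1-\tfrac12-\tfrac12+\tfrac13=\tfrac13 .$$
The only other way to have $\Delta_{\mathrm{gd}}(R)=X$ is for all proposals to be critical. But critical proposals belong to every largest clash, so there are at most $2c$ of them, and $2c<m$ under (2).

(b) With probability $1-o(1)$, statement (2) holds for every pair of agents. By $n-1$ applications of Hoeffding's inequality, also with probability $1-o(1)$, there are $(3^{-n}+o(1))m$ proposals in the top third of every ranking. Such a proposal is not in the clash at any deepest cut, so it is critical for no pair.

On this event, a complete tie requires that no pair of agents has a critical proposal. Given $R_1$, the events that $(R_1,R_j)$ has no critical proposal, for $j=2,\dots,n$, are independent. By symmetry and the proof of (a), each has probability $1/3+o(1)$. ∎

## 6 Conclusion

Weak Position Unanimity admits an informative index-based measure of divisiveness, but it leaves little choice. Among sums of neutral, monotone distances it singles out the greatest deviation, up to a nondecreasing rescaling. It also has a measurable cost. Every neutral index satisfying it must tie all proposals in Example 2, and every such index that is monotone must do so on asymptotically at least a third of all two-agent profiles.

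Two questions remain open. Our characterisation does not describe general indices on profiles with three or more distinct rankings. We also do not know how rare complete ties can be made without monotonicity, although Example 3 shows that some of them can then be broken.
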